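# Comparing the Expressiveness of ADF Fragments: Syntactic Criteria and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a restriction on acceptance conditions make an argumentation formalism less expressive? We study this question for arbitrary fragments of abstract dialectical frameworks (ADFs), measuring expressiveness by realizability without auxiliary statements. For fragments given by finitely many propagation rules, syntactic inclusion is decidable. We prove that relative expressiveness is nevertheless undecidable, indeed $\Pi^0_1$-complete, under each of the admissible, complete, preferred and two-valued model semantics. This holds even when one fragment is fixed and contained in the other. For preferred and model semantics, both fragments can be taken to extend Dung's frameworks and to be *uniform*, meaning that every statement may use the same formulas. For admissible and complete semantics our fragments are not uniform.

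We also identify large classes in which relative expressiveness is exactly syntactic inclusion. These are the uniform fragments of SETAFs under all four semantics, the fragments that allow self-support under admissible semantics, and the uniform fragments that allow self-support and substitution of truth constants under complete semantics.

## 1 Introduction

The argumentation frameworks (AFs) of Dung (1995) have been generalized in many ways. Several generalizations, among them the SETAFs of Nielsen and Parsons (2006), can be obtained by restricting the acceptance conditions of abstract dialectical frameworks (Brewka and Woltran 2010). To choose among such languages, one wants to know whether more permissive syntax lets one express more. Dunne et al. (2015) made expressiveness precise through *signatures*, which collect all outcomes that a formalism can produce under a semantics.

Signatures have since been compared for a number of particular formalisms. Strass (2015) treated two-valued semantics, and Pührer (2015) characterized three-valued signatures of general ADFs. Dvořák, Fandinno and Woltran (2019) showed that expressiveness grows with the permitted size of collective attacks. Further subclasses were compared by Diller et al. (2020) and by Dvořák, Keshavarzi Zafarghandi and Woltran (2020).

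Our starting point is the work of Linsbichler, Pührer and Strass (2016). They describe a formalism by *propagators*, which are derivation rules on the truth tables of its acceptance conditions. Using an implementation of this approach, they established that AFs, SETAFs, bipolar ADFs and ADFs form a strict hierarchy under four semantics, with witnesses of at most three statements. They observed that expressiveness follows syntax in these cases, and proposed to cover further formalisms by writing further propagators. This raises two questions. Does expressiveness always follow syntax? And can two formalisms be compared automatically once their propagators are known?

Our main result answers both negatively. For each of the four semantics there is one fixed formalism such that no algorithm can tell whether an extension of it, given by finitely many rules, is more expressive (Theorem 6). In particular, the size of the smallest witness has no computable bound. For preferred and model semantics, the fixed formalism contains all AFs and the extension adds only SETAF conditions. For admissible and complete semantics, our rules treat the statement being defined differently from the other statements.

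We also show that the observed agreement with syntax is part of a general law. Between uniform fragments of SETAFs, every syntactic restriction loses expressiveness under all four semantics (Theorem 3). The same holds under admissible semantics for formalisms with self-support, and under complete semantics if they are also uniform and closed under substituting truth constants (Theorem 4).

After the preliminaries, Section 3 sets up formalisms and their rules. Section 4 proves the syntactic criteria and Section 5 the undecidability theorem. We close with a discussion.

## 2 Preliminaries

**Three-Valued Interpretations.** A *vocabulary* $A$ is a finite nonempty set of statements. An *interpretation* is a map $v:A\to\{\mathbf t,\mathbf f,\mathbf u\}$. We write $v\le_i v'$ if $v'$ agrees with $v$ wherever $v$ is not $\mathbf u$. A two-valued interpretation is identified with its set $X\subseteq A$ of true statements, and $\varphi(X)$ is the value it gives to a formula $\varphi$. The set of two-valued interpretations above $v$ is denoted by $[v]$.

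**Abstract Dialectical Frameworks.** An ADF $D$ over $A$ assigns a propositional formula $\varphi_a$ over $A$ to every $a\in A$. Let $\Gamma_D(v)(a)$ be the value of $\varphi_a$ on $[v]$ if that value is constant, and $\mathbf u$ otherwise. Following Brewka et al. (2013), $v$ is

- *admissible* if $v\le_i\Gamma_D(v)$;
- *complete* if $v=\Gamma_D(v)$;
- *preferred* if it is $\le_i$-maximal among admissible interpretations;
- a *model* if it is complete and two-valued.

The resulting sets are $\mathit{adm}(D)$, $\mathit{com}(D)$, $\mathit{prf}(D)$ and $\mathit{mod}(D)$. Throughout, $\sigma$ ranges over these four semantics.

We use some standard facts. The models of $D$ are the two-valued members of $\sigma(D)$. Preferred interpretations exist and are complete. An interpretation $v$ is admissible iff the map $X\mapsto\{a\mid\varphi_a(X)=\mathbf t\}$ sends $[v]$ into itself. Hence, if $v,v'$ are admissible and $[v]\cap[v']\neq\emptyset$, this intersection equals $[v'']$ for an admissible $v''$. In particular, the sets $[v]$ with $v\in\mathit{prf}(D)$ are pairwise disjoint.

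**Formalisms and Realizability.** A *condition* is a pair $(a,\varphi)$ of a statement and a formula. A *formalism* $\mathcal F$ is a set of conditions closed under logical equivalence and bijective renaming of statements. Its knowledge bases are the ADFs with $(a,\varphi_a)\in\mathcal F$ for all $a$. It is *uniform* if $(a,\varphi)\in\mathcal F$ implies $(b,\varphi)\in\mathcal F$ for all $b$. It *has self-support* if it contains $(a,a)$.

The formalism AF allows conjunctions of negated statements. SETAF allows the formulas that are antitone and true at $\emptyset$. These two, as well as bipolar and general ADFs, are uniform. On AFs and SETAFs, model semantics is stable semantics.

The *signature* $\Sigma^\sigma_{\mathcal F}$ consists of the sets $\sigma(D)$ for knowledge bases $D$ of $\mathcal F$, each taken with its vocabulary. We write $\mathcal F_1^\sigma\le_e\mathcal F_2^\sigma$ if $\Sigma^\sigma_{\mathcal F_1}\subseteq\Sigma^\sigma_{\mathcal F_2}$. This holds trivially when $\mathcal F_1\subseteq\mathcal F_2$. Since $\sigma(D)$ determines $\mathit{mod}(D)$,

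$$\mathcal F_1^\sigma\le_e\mathcal F_2^\sigma\quad\text{implies}\quad\mathcal F_1^{\mathit{mod}}\le_e\mathcal F_2^{\mathit{mod}}.\tag{1}$$

## 3 A General Framework for Formalism Propagators

**Definition 1.** A *rule* is a triple $(c,R,z)$ with $c,z\in\{\mathbf t,\mathbf f\}^m$ and $\emptyset\ne R\subseteq\{\mathbf t,\mathbf f\}^m$. A condition $(a,\varphi)$ *violates* it if there are two-valued interpretations $v_1,\dots,v_m$ such that

- $(v_1(a),\dots,v_m(a))=c$,
- $(v_1(b),\dots,v_m(b))\in R$ for every $b\neq a$, and
- $(v_1(\varphi),\dots,v_m(\varphi))=z$.

A formalism is *finitely specified* if it consists of the conditions that violate no member of some finite set of rules.

As $R\ne\emptyset$, any vocabulary containing $a$ and the atoms of $\varphi$ gives the same notion. A rule acts as a propagator: once all but one of the values in $z$ are known to hold, the last must have the opposite value. Rules are the relational constraints of Pippenger (2002), with one distinguished variable.

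**Example 1.** SETAF is specified by forbidding $\varphi(\emptyset)=\mathbf f$ and forbidding $X_1\subseteq X_2$ with values $\mathbf f,\mathbf t$. For AF, one also forbids the values $\mathbf t,\mathbf t,\mathbf f$ on $X_1,X_2,X_1\cup X_2$. These are the SETAF and AF propagators of Linsbichler, Pührer and Strass. Their bipolar propagator singles out a further statement, a feature that our undecidability proof does not need.

We will write rules in a more convenient form. A *pattern* has finitely many set variables $X_1,\dots,X_m$. It consists of equations between Boolean combinations of these sets and $\{a\}$, together with a Boolean combination of assertions $\varphi(X_j)=\mathbf t$. A condition $(a,\varphi)$ *contains* the pattern if such sets exist over a vocabulary with at least two statements.

**Proposition 1.** *The conditions that avoid finitely many given patterns form a finitely specified formalism. The union of two finitely specified formalisms is finitely specified. Both constructions are effective.*

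*Proof.* The equations of a pattern hold statement by statement. They therefore determine the admissible membership vectors $c$ for $a$, and a set $R$ of admissible vectors for all other statements. If $R=\emptyset$, the pattern never occurs. Otherwise take one rule for every admissible $c$ and every $z$ that satisfies the assertions.

For unions, the concatenated rule $(cc',R\times R',zz')$ is violated iff both $(c,R,z)$ and $(c',R',z')$ are. Take all concatenations of a rule from the first specification with one from the second. ∎

**Proposition 2.** *Let $\mathcal F_1,\mathcal F_2$ be finitely specified, and let $N$ bound $|R|$ in the rules for $\mathcal F_2$. If $\mathcal F_1\not\subseteq\mathcal F_2$, then some $(a,\varphi)\in\mathcal F_1\setminus\mathcal F_2$ has at most $N$ atoms besides $a$. Hence inclusion is decidable.*

*Proof.* Suppose that $(a,\varphi)\in\mathcal F_1$ violates a rule $(c,R,z)$ of $\mathcal F_2$. Among the statements other than $a$, identify those that receive the same vector in $R$. The resulting condition still violates the rule. It belongs to $\mathcal F_1$, because any violation by it lifts to a violation by $(a,\varphi)$. ∎

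## 4 Expressiveness Results

The two theorems of this section do not require finite specifications.

### 4.1 Fragments of SETAFs

**Theorem 3.** *Let $\mathcal F_1,\mathcal F_2\subseteq\mathrm{SETAF}$ be uniform. For each $\sigma$, we have $\mathcal F_1^\sigma\le_e\mathcal F_2^\sigma$ iff $\mathcal F_1\subseteq\mathcal F_2$.*

*Proof.* Assume $\mathcal F_1^\sigma\le_e\mathcal F_2^\sigma$. Let $(a,\varphi)\in\mathcal F_1$, and let $P$ be the set of atoms of $\varphi$. By uniformity we may assume $a\notin P$. Define $D$ over $P\cup\{a\}$ by $\varphi_a=\varphi$ and, for $b\in P$, by letting $\varphi_b$ be $\varphi$ with $b$ replaced by $a$. Every condition is a renaming of $(a,\varphi)$, so $D$ is a knowledge base of $\mathcal F_1$.

Let $B\subseteq P$ be minimal with $\varphi(B)=\mathbf f$. Then $\varphi_b(B)=\varphi(B\setminus\{b\})$ is true iff $b\in B$. Thus $B$ is a model.

Let $M\subseteq P$ be maximal with $\varphi(M)=\mathbf t$. Then $\varphi_b(M\cup\{a\})=\varphi(M\cup\{b\})$ is true iff $b\in M$. Thus $M\cup\{a\}$ is a model.

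By (1), some knowledge base of $\mathcal F_2$ has the same models. Its formula $\psi_a$ is false at every such $B$ and true at every such $M\cup\{a\}$. Every set falsifying $\varphi$ includes some $B$, and every set satisfying $\varphi$ is included in some $M\cup\{a\}$. As $\psi_a$ is antitone, $\psi_a\equiv\varphi$. ∎

**Example 2.** For $\varphi=\neg(b\wedge c)$, the proof produces the models $\{a,b\},\{a,c\},\{b,c\}$. This is the witness by which Linsbichler, Pührer and Strass separate AFs from SETAFs under model semantics. More generally, for $I\subseteq\{2,3,\dots\}$, extend AF by the formulas $\neg(b_1\wedge\dots\wedge b_k)$ with $k\in I$ and distinct atoms. The signatures of these formalisms are ordered exactly as the sets $I$ are. So there are continuum many levels of expressiveness between AFs and SETAFs.

### 4.2 Formalisms with Self-Support

**Theorem 4.** *Let $\mathcal F_1$ have self-support.*

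1. *$\mathcal F_1^{\mathit{adm}}\le_e\mathcal F_2^{\mathit{adm}}$ iff $\mathcal F_1\subseteq\mathcal F_2$.*
2. *If both formalisms are uniform and $\mathcal F_2$ is closed under replacing atoms by $\top$ or $\bot$, then $\mathcal F_1^{\mathit{com}}\le_e\mathcal F_2^{\mathit{com}}$ iff $\mathcal F_1\subseteq\mathcal F_2$.*

*Proof.* Assume the respective inclusion of signatures. Let $(a,\varphi)\in\mathcal F_1$, and let $P$ contain the atoms of $\varphi$ other than $a$. Define $D$ by $\varphi_a=\varphi$ and $\varphi_b=b$ for $b\in P$. Let $D'$, with formulas $\psi_b$, be a knowledge base of $\mathcal F_2$ with the same semantics. In particular, $D$ and $D'$ have the same models.

(1) For any $X$, the interpretation that agrees with $X$ on $P$ and maps $a$ to $\mathbf u$ is admissible. Hence $\psi_b\equiv b$ for all $b\in P$. So $X$ is a model of $D'$ iff $\psi_a(X)$ equals the value of $a$ in $X$. The same holds for $D$ and $\varphi$, and therefore $\psi_a\equiv\varphi$.

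(2) By uniformity, assume $a\notin P$. We first treat literals. The one-statement ADF with $\varphi_a=a$ has two models, which forces $(a,a)\in\mathcal F_2$. By uniformity, $\mathcal F_2$ allows all positive literals. For $\varphi=\neg b$, the models of $D$ are $\{a\}$ and $\{b\}$. An ADF with only monotone formulas has a least model, so some formula of $D'$ is not monotone. Substituting constants in it gives a negative literal. Hence $\mathcal F_2$ allows all negative literals.

Now suppose that $\varphi$ is not equivalent to a literal. Say that a literal over $P$ *forces* $d\in\{\mathbf t,\mathbf f\}$ if $\varphi$ has value $d$ whenever the literal is true. Two literals that force different values must be complementary, which would make $\varphi$ equivalent to a literal. So we can choose $d$ such that no literal forces $\neg d$.

Let $X$ give $a$ the value $d$. We claim that $\psi_a(X)=\varphi(X)$. If $\varphi(X)=d$, then $X$ is a model and the claim follows. Otherwise, no literal true in $X$ forces either value. For each $b\in P$, the interpretation that agrees with $X$ on $b$ and is $\mathbf u$ elsewhere is then complete. Thus $\psi_b(X)$ equals the value of $b$ in $X$. Since $X$ is not a model, $\psi_a(X)=\neg d=\varphi(X)$.

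Substituting $d$ for $a$ in $\psi_a$ therefore yields a formula equivalent to $\varphi$. ∎

**Example 3.** Theorem 4 has no counterpart for model semantics. Allow the formulas whose value changes at most three times along every increasing chain of sets. This formalism is uniform, has self-support, is closed under substituting constants, and omits the parity of four atoms. Yet it realizes every $V\subseteq 2^A$.

To see this, write $A=\{a_1,\dots,a_n\}$ and put $N_j=\{X\notin V\mid\max(|X|,1)=j\}$. Let $\varphi_{a_j}$ agree with $\neg a_j$ on $N_j$ and with $a_j$ elsewhere. The models are exactly $V$. Along a chain, the value of $a_j$ changes at most once and membership in $N_j$ at most twice.

**Corollary 5.** *For finitely specified formalisms, relative expressiveness is decidable in all cases covered by Theorems 3 and 4. When it fails, there is a witness with at most $N+2$ statements, with $N$ as in Proposition 2.*

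*Proof.* Apply the constructions above to the condition given by Proposition 2. They use at most one additional statement. ∎

## 5 Undecidability Results

**Theorem 6.** *For each $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{mod}\}$ there is a finitely specified formalism $\mathcal H_\sigma$ for which the following problem is $\Pi^0_1$-complete: given a finite specification of a formalism $\mathcal F\supseteq\mathcal H_\sigma$, do $\mathcal F$ and $\mathcal H_\sigma$ have the same $\sigma$-signature?*

*For $\sigma\in\{\mathit{prf},\mathit{mod}\}$, the formalism $\mathcal H_\sigma$ is uniform, contains AF and has self-support. In these cases, hardness already holds for $\mathcal F=\mathcal H_\sigma\cup\mathcal S$ with $\mathcal S$ a uniform fragment of SETAF.*

In the proof, each added condition describes a finite grid. The fixed formalism accepts such a description only together with a certain colouring of the grid. The colouring can be stored in a part of the truth table where it does no semantic harm. It exists for all permitted grids exactly when a given tiling problem has no periodic solution.

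### 5.1 Grids and Potentials

Let $T$ be a set of binary $k\times k$ matrices. Call $T$ *periodic* if, for some $m$, there is a map $\mathbb Z_m^2\to\{0,1\}$ all of whose $k\times k$ windows, read cyclically, lie in $T$.

**Lemma 7.** *Deciding whether $T$ is periodic is $\Sigma^0_1$-hard.*

*Proof.* It is $\Sigma^0_1$-complete to decide whether a finite set of Wang tiles has a doubly periodic tiling (Gurevich and Koryakov 1972; see also Börger, Grädel and Gurevich 1997). Given tiles $1,\dots,n$, encode tile $j$ by the word $11\,0^j\,1\,0^{n+1-j}$, and put $k=2(n+4)$. A matrix belongs to $T$ if it meets two requirements:

- Its first row contains $11$.
- If its first row begins with $11$, then that row encodes two horizontally matching tiles, and the second row begins with the code of a tile that matches the first one vertically.

In a concatenation of codes, $11$ occurs exactly where a code begins. So a periodic tiling gives a solution for $T$. Conversely, start at an occurrence of $11$ in a solution for $T$. Steps of length $n+4$ horizontally and length $1$ vertically read off a periodic tiling. ∎

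**Definition 2.** A *grid* is a finite set of nodes, some of which are *inner*. Each inner node $y$ has successors $s_1y,s_2y$ and a *label* $(e(y),w_1(y),w_2(y))\in\{0,1\}^3$. It is a *$T$-grid* if

- $s_1s_2y=s_2s_1y$ whenever $y,s_1y,s_2y$ are inner, and
- the matrix $(e(s_1^is_2^jy))_{0\le i,j<k}$ lies in $T$ whenever all these nodes are defined and inner.

Let $\varepsilon_1,\varepsilon_2$ be the unit vectors of $\mathbb Z_2^2$. A *potential* is a map $\pi$ from nodes to $\mathbb Z_2^2$ such that every inner $y$ satisfies

$$\pi(y)=\pi(s_iy)+w_i(y)\,\varepsilon_i\quad\text{for some }i\in\{1,2\}.\tag{2}$$

**Lemma 8.** *If $T$ is not periodic, every $T$-grid has a potential. If $T$ is periodic, there is a $T$-grid without a potential in which every node is inner and differs from its successors.*

*Proof.* Suppose that the set $C$ of nodes reachable from $y$ contains only inner nodes. Then $s_1,s_2$ are commuting maps on $C$. With $c=|C|$ and $m=c!$, we have $s_i^{c+m}=s_i^c$ on $C$. So the map $(i,j)\mapsto e(s_1^{c+i}s_2^{c+j}y)$ shows that $T$ is periodic. If $T$ is not periodic, every node therefore reaches a node that is not inner. Give those nodes the value $0$, and define $\pi$ by (2), inductively on the distance to them.

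Now let $T$ have a solution on $\mathbb Z_m^2$, where we may assume $m\ge2$. Take $\mathbb Z_m^2$ as the set of nodes and the solution as $e$. Let $s_i$ increase coordinate $i$ by one, and put $w_i(y)=1$ iff that coordinate of $y$ is $m-1$.

Suppose that this grid has a potential. At each node choose a direction satisfying (2). Following these choices leads into a cycle without repeated nodes, of length $n$ say. Let the cycle wrap around $q_i$ times in direction $i$, so that it has $q_im$ steps in that direction. Summing (2) along the cycle shows that $q_1$ and $q_2$ are even.

Let $d(t)$ count the steps in direction $1$ among the $n/2$ steps starting at position $t$. Then $d(0)+d(n/2)=q_1m$ and $|d(t+1)-d(t)|\le1$. Hence $d(t)=q_1m/2$ for some $t$. That half of the cycle has $q_2m/2$ steps in direction $2$. Both numbers are multiples of $m$, so a node repeats after $n/2$ steps, a contradiction. ∎

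The last argument is a discrete form of the classical fact that a simple closed curve on a torus cannot represent a proper multiple of a nonzero homology class.

### 5.2 Grids inside Acceptance Conditions

Put $r=34$. Fix a bijection $p$ from the sixteen pairs $(\ell,i)$ of a label and a direction to $\{17,\dots,32\}$. Thus $1\le r-1-p(\ell,i)<p(\ell,i)$.

Let $Z$ be a family of subsets of a finite ground set $G$. An element $b$ is *active* if $X\in Z$ and $X\cup\{b\}\notin Z$ for some $X$. A set $B$ is *active* if it has an active element. Equivalently, there are $X\in Z$ and $X'\notin Z$ with $X\subseteq X'\subseteq X\cup B$. If $Z$ is closed under subsets, membership in $Z$ depends only on the active elements.

A *node* of $Z$ is a member that consists of $r$ active elements. There is an *$(\ell,i)$-arc* from a node $y$ to a disjoint node $y'$ if some member of $Z$ consists of $p(\ell,i)$ elements of $y$ and $r-1-p(\ell,i)$ elements of $y'$.

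**Definition 3.** A *$T$-family* is a nonempty family, closed under subsets, such that:

1. No member has more than $r$ active elements.
2. Distinct nodes are disjoint.
3. All arcs leaving a node have the same label, and those with the same direction have the same target.
4. The nodes form a $T$-grid. Here a node is inner if it has arcs in both directions, and these arcs give its label and successors.

The next definition applies to arbitrary families and does not depend on $T$. It uses blocks in place of elements, because a rule cannot single out individual elements. Enumerate $\mathbb Z_2^2$ as $g_0,\dots,g_3$.

**Definition 4.** Let $Y\subseteq G$. A *cell over $Y$* is a collection of $r$ pairwise disjoint active sets, called *blocks*. The blocks must be disjoint from $Y$, and the union of $Y$ with any subcollection must belong to $Z$.

Let $C,C'$ be cells over $Y$ whose $2r$ blocks are pairwise disjoint. There is an *$(\ell,i)$-arc* from $C$ to $C'$ if $Z$ contains the union of $Y$, some $p(\ell,i)$ blocks of $C$, and some $r-1-p(\ell,i)$ blocks of $C'$.

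If exactly $c$ blocks $B$ of $C$ satisfy $G\setminus B\in Z$, put $\operatorname{val}(C)=g_{\lfloor c/2\rfloor\bmod4}$.

The family $Z$ is *certified* if the following holds for all $Y$, all labels $\ell=(e,w_1,w_2)$ and all cells $C,C_1,C_2$ over $Y$. Whenever $C$ has an $(\ell,1)$-arc to $C_1$ and an $(\ell,2)$-arc to $C_2$,

$$\operatorname{val}(C)=\operatorname{val}(C_i)+w_i\varepsilon_i\quad\text{for some }i\in\{1,2\}.$$

Being certified and being a $T$-family are both unaffected by adding or removing ground elements on which membership does not depend. We associate two families with a condition:

$$Z^+(\varphi)=\{X\subseteq A\mid\varphi(X)=\mathbf t\},\qquad Z^-(a,\varphi)=\{X\subseteq A\setminus\{a\}\mid\varphi(X)=\mathbf f\}.$$

Their ground sets are $A$ and $A\setminus\{a\}$, respectively.

**Lemma 9.** *For either association, the conditions whose family is certified form a finitely specified formalism. So do the conditions whose family is a $T$-family, with rules computable from $T$.*

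*Proof.* We use Proposition 1. Activity of a set is witnessed by two further sets. Cells, arcs and values involve only boundedly many Boolean combinations of blocks and $Y$. So failure to be certified is described by finitely many patterns.

For $T$-families, first forbid three patterns: $\emptyset\notin Z$, a non-member included in a member, and $r+1$ disjoint active sets with union in $Z$. If these are absent, the active elements in a cell over $\emptyset$ form a node, and arcs between such cells give arcs between their nodes. Conversely, all nodes and their arcs are represented by cells with singleton blocks.

Two cells represent different nodes iff the symmetric difference of their unions is active. They represent intersecting nodes iff the intersection of their unions is active. Now a failure of item 2 or 3 of Definition 3 is witnessed by at most three nodes, using only arcs, intersection and distinctness. If those items hold, a failure of item 4 has such a witness of size bounded in terms of $k$. Forbid all these witnesses. ∎

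**Lemma 10.** *Suppose that $T$ is not periodic. Let $Z$ be a $T$-family over $G$, and let $K\subseteq G$ with $|K|\le1$. There is a certified family $Z'\supseteq Z$ over $G$ such that every member of $Z'\setminus Z$ includes $K$ and has at least $r+2$ elements that are active in $Z$.*

*Proof.* Let $S$ be the set of active elements of $Z$, and let $n=|S|$. If the grid of $Z$ has no inner node, mark nothing. Otherwise $n\ge2r$. In that case, take a potential $\pi$ by Lemma 8, and mark exactly $2j+1$ elements in each node of potential $g_j$. Put

$$Z'=Z\cup\{X\subseteq G\mid K\subseteq X\text{ and }X\cap S=S\setminus\{b\}\text{ for a marked }b\}.$$

Every new member has $n-1\ge2r-1$ elements of $S$. It remains to show that $Z'$ is certified.

Adding an element outside $S$ preserves membership in $Z'$. So every block of a cell of $Z'$ meets $S$. Consider a cell over $Y$, and let $U$ be the union of $Y$ and all its blocks. Suppose $U\notin Z$, so that $|U\cap S|=n-1$. Remove from $U$ a block with the fewest elements of $S$. This removes between $1$ and $(n-1)/r$ such elements, leaving more than $r$ and fewer than $n-1$. No member of $Z'$ has that many, contrary to the definition of a cell.

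Thus $U\in Z$. It follows that $Y$ avoids $S$, that each block contains exactly one element of $S$, and that these elements form a node of $Z$. A set witnessing an arc between cells has $r-1$ elements of $S$. It therefore lies in $Z$ and gives the same arc between the corresponding nodes.

Now let $C,C_1,C_2$ have arcs as in Definition 4. The node of $C$ is then inner, has label $\ell$, and has the nodes of $C_1,C_2$ as its successors. For a block $B$ with $B\cap S=\{b\}$, we have $G\setminus B\in Z'$ iff $b$ is marked and $B\cap K=\emptyset$. At most one block of a cell meets $K$. So a cell whose node has potential $g_j$ has $2j$ or $2j+1$ such blocks, and its value is $g_j$. The required equation is now (2). ∎

If $T$ is periodic, let $N_0$ be the node set of the grid without a potential from Lemma 8. Put $S_0=N_0\times\{1,\dots,r\}$. Let $Z_0$ consist of all subsets of the sets

$$\{y\}\times\{1,\dots,r\}\qquad\text{and}\qquad\big(\{y\}\times\{1,\dots,p\}\big)\cup\big(\{s_iy\}\times\{1,\dots,r-1-p\}\big),$$

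where $y\in N_0$, $i\in\{1,2\}$, and $p=p(\ell,i)$ for the label $\ell$ of $y$.

Every element is active, since adding it to a set of the first kind that does not contain it gives a non-member. The nodes of $Z_0$ are exactly the sets of the first kind. A member of size $r-1$ that meets two nodes is of the second kind, and its larger part identifies the source, label and direction of the arc. Thus $Z_0$ is a $T$-family whose grid is the given one. For the same reasons, a union of disjoint copies of $Z_0$ is a $T$-family.

**Lemma 11.** *Let $T$ be periodic and let $Z'$ be any family. Suppose there are pairwise disjoint sets $Y$ and $B_b$ for $b\in S_0$, such that each $B_b$ is active in $Z'$ and $Y\cup\bigcup_{b\in X}B_b\in Z'$ for all $X\in Z_0$. Then $Z'$ is not certified.*

*Proof.* Each node of $Z_0$ gives a cell over $Y$, and each of its arcs gives an arc between cells. If $Z'$ were certified, the values of these cells would form a potential on $N_0$. ∎

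### 5.3 Preferred and Model Semantics

Let $\mathcal H^+$ consist of all $(a,\varphi)$ such that $\varphi(\emptyset)=\mathbf f$ or $Z^+(\varphi)$ is certified. Let $\mathcal S_T^+$ consist of all $(a,\varphi)$ such that $Z^+(\varphi)$ is a $T$-family.

Both formalisms are uniform and finitely specified, and $\mathcal S_T^+\subseteq\mathrm{SETAF}$. Clearly $\mathcal H^+$ has self-support. It also contains AF: for an AF formula, no member of $Z^+(\varphi)$ has an active element, so there are no cells.

**Proposition 12.** *For $\sigma\in\{\mathit{prf},\mathit{mod}\}$, the formalisms $\mathcal H^+\cup\mathcal S_T^+$ and $\mathcal H^+$ have the same $\sigma$-signature iff $T$ is not periodic.*

*Proof.* By (1), it suffices to prove equality for $\mathit{prf}$ when $T$ is not periodic, and inequality for $\mathit{mod}$ when it is.

*Suppose that $T$ is not periodic.* Let $D$ be a knowledge base of $\mathcal H^+\cup\mathcal S_T^+$, and put $V=\mathit{prf}(D)$. We may assume that $(a,\varphi_a)\notin\mathcal H^+$ for some $a$. Then $Z=Z^+(\varphi_a)$ is a $T$-family. Moreover $A\notin Z$, since $2^A$ is certified. Obtain $Z'$ from Lemma 10 with $K=\{a\}$. We note:

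> (∗) If $X\subseteq X'$, $a\in X'\setminus X$, $X\in Z$ and $X'\notin Z$, then some set between $X\cup\{a\}$ and $X'$ is not in $Z'$.

Indeed, take a minimal non-member of $Z$ in that range. It is a member of $Z$ plus one element, so it has at most $r+1$ active elements and is not in $Z'$.

Define $D'$ as follows. Its formula $\psi_a$ has $Z^+(\psi_a)=Z'$. For the other statements we adapt the idea behind the canonical realizations of Pührer (2015). For $b\ne a$, put $\psi_b(\emptyset)=\mathbf f$. For $X\neq\emptyset$, let $\psi_b(X)$ be the value of $b$ in $X$ if $X\in[v]$ for some $v\in V$ with $v(b)\ne\mathbf u$, and the opposite value otherwise. Then $D'$ is a knowledge base of $\mathcal H^+$.

Every $v\in V$ is admissible in $D'$. For statements other than $a$, this follows from the definition. For $a$, it follows because $Z\subseteq Z'$ and the two families agree on sets without $a$.

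Next let $v'$ be admissible in $D'$. We show that $v'\le_i v$ for some $v\in V$. Since $\psi_a(\emptyset)=\mathbf t$, every admissible interpretation of $D'$ has a nonempty two-valued extension.

Suppose that $[v']$ meets no $[v]$ with $v\in V$. At a nonempty member of $[v']$, every $\psi_b$ with $b\neq a$ reverses the value of $b$. So $v'(b)=\mathbf u$ for all such $b$. Further, $\emptyset\in Z'$ excludes $v'(a)=\mathbf f$, and (∗) applied to $\emptyset$ and $A$ excludes $v'(a)=\mathbf t$. Hence $[v']=2^A$, contradicting $V\ne\emptyset$.

So $[v']\cap[v]=[v'']$ for some $v\in V$ and some $v''$ admissible in $D'$. Take a nonempty $X\in[v'']$. It extends no member of $V$ other than $v$. Thus, for $b\ne a$ with $v(b)=\mathbf u$, the formula $\psi_b$ reverses the value of $b$ at $X$, and $v''(b)=\mathbf u$. So $v''$ and $v$ can differ only at $a$.

If $v(a)=\mathbf u$, completeness of $v$ in $D$ shows that the least member of $[v]$ lies in $Z$ and the greatest does not. The least member excludes $v''(a)=\mathbf f$, and (∗) excludes $v''(a)=\mathbf t$. Hence $v''=v$ in all cases, and $v'\le_i v$. As $V$ is an antichain, $\mathit{prf}(D')=V$.

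*Suppose that $T$ is periodic.* Let $Z$ be the union of three disjoint copies of $Z_0$, over $S=S_1\cup S_2\cup S_3$. For a new statement $a$, let $\varphi_a(X)=\mathbf t$ iff $X\cap S\in Z$. Put $\varphi_b=b$ for $b\in S$. This is a knowledge base of $\mathcal H^+\cup\mathcal S_T^+$ with model set

$$V=\{X\cup\{a\}\mid X\in Z\}\cup\{X\subseteq S\mid X\notin Z\}.$$

Assume that a knowledge base of $\mathcal H^+$, with formulas $\psi_b$, has the same models. As $\emptyset\notin V$, some statement $c$ has $\psi_c(\emptyset)=\mathbf t$. So $Z'=Z^+(\psi_c)$ is certified and contains $\emptyset$. A member of $V$ belongs to $Z'$ iff it contains $c$.

Let $I$ consist of the elements of $S\setminus\{c\}$ that are not active in $Z'$. Adding them to $\emptyset$ one at a time shows $I\in Z'$. Since $c\notin I$, we get $I\notin V$, and therefore $I\in Z$. So $I$ lies within one of the three copies. Some copy $S_j$ thus avoids $I\cup\{c\}$, and all its elements are active in $Z'$.

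If $c=a$, put $Y=\{a\}$. Otherwise let $Y$ be the copy $S_i$ containing $c$, and note that $Y\notin Z$. In both cases, for every $X\in Z$ with $X\subseteq S_j$, the set $Y\cup X$ belongs to $V$ and contains $c$. It therefore belongs to $Z'$. Lemma 11, applied to $S_j$ with singleton blocks, contradicts that $Z'$ is certified. ∎

### 5.4 Admissible and Complete Semantics

By Theorem 4, a construction for admissible semantics must avoid self-support. Call $(a,\varphi)$ *self-defeating* if $\varphi$ entails $\neg a$. This amounts to avoiding one pattern. A self-defeating condition is determined by its family $Z^-(a,\varphi)$, and every family over $A\setminus\{a\}$ arises in this way.

Let $\mathcal H^-$ consist of the self-defeating conditions for which $Z^-(a,\varphi)$ is certified. Let $\mathcal S_T^-$ consist of those for which it is a $T$-family. Both are finitely specified.

**Proposition 13.** *For $\sigma\in\{\mathit{adm},\mathit{com}\}$, the formalisms $\mathcal H^-\cup\mathcal S_T^-$ and $\mathcal H^-$ have the same $\sigma$-signature iff $T$ is not periodic.*

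*Proof.* For a family $Z$, let $Z^\circ$ consist of the sets all of whose subsets lie in $Z$. Consider an ADF with self-defeating conditions and families $Z_b=Z^-(b,\varphi_b)$. No admissible interpretation assigns $\mathbf t$. Let $v_U$ be $\mathbf u$ on $U$ and $\mathbf f$ elsewhere. Then $\Gamma(v_U)(b)=\mathbf f$ iff $U\setminus\{b\}\in Z_b^\circ$, and $\Gamma(v_U)(b)\ne\mathbf t$ for $b\in U$. Consequently:

- $v_U$ is admissible iff $U\in Z_b^\circ$ for all $b\notin U$;
- $v_U$ is complete iff, in addition, $U\setminus\{b\}\notin Z_b^\circ$ for all $b\in U$.

Both semantics therefore depend only on the families $Z_b^\circ$.

*Suppose that $T$ is not periodic.* Replace the family $Z$ of each condition outside $\mathcal H^-$ by the family $Z'$ from Lemma 10, with $K=\emptyset$. Every new member has a subset with exactly $r+1$ elements active in $Z$, and that subset is not in $Z'$. Hence $(Z')^\circ=Z=Z^\circ$, and both semantics are preserved.

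*Suppose that $T$ is periodic.* Take a statement $a$ and two statements $b,b'$ for each $b\in S_0$. Put $\varphi_b=\neg b\wedge b'$ and $\varphi_{b'}=\neg b'\wedge b$. Their families have no cells, so these conditions lie in $\mathcal H^-$. Give $a$ the self-defeating condition with family $\{X\mid X\cap S_0\in Z_0\}$, which lies in $\mathcal S_T^-$.

For $X\subseteq S_0$, write $\hat X=\{b,b'\mid b\in X\}$. If $X\in Z_0$, then $v_{\hat X}$ is complete. If $X\notin Z_0$, then $v_{\hat X\cup\{a\}}$ is complete and $v_{\hat X}$ is not admissible.

Assume that a knowledge base of $\mathcal H^-$ has the same $\sigma$-interpretations, and let $Z'$ be its family for $a$. We claim that

$$\hat X\in(Z')^\circ\quad\text{iff}\quad X\in Z_0.\tag{3}$$

For $X\in Z_0$, this follows from admissibility of $v_{\hat X}$. Let $X\notin Z_0$. If $\sigma=\mathit{com}$, completeness of $v_{\hat X\cup\{a\}}$ gives $\hat X\notin(Z')^\circ$. If $\sigma=\mathit{adm}$, admissibility of $v_{\hat X\cup\{a\}}$ together with $\hat X\in(Z')^\circ$ would make $v_{\hat X}$ admissible, which it is not. This proves (3).

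Each pair $\{b,b'\}$ is active in $Z'$. To see this, choose $X\in Z_0$ with $X\cup\{b\}\notin Z_0$. By (3), some $W\subseteq\hat X\cup\{b,b'\}$ is outside $Z'$, while $W\setminus\{b,b'\}\in Z'$. Now (3) and Lemma 11, with $Y=\emptyset$ and $B_b=\{b,b'\}$, contradict that $Z'$ is certified. ∎

### 5.5 Proof of the Main Theorem

*Proof of Theorem 6.* Over each finite vocabulary there are finitely many ADFs up to equivalence. Their semantics and their compliance with the rules are computable. So inequality of signatures is semi-decidable, and the problem lies in $\Pi^0_1$.

Take $\mathcal H_\sigma=\mathcal H^+$ for preferred and model semantics, and $\mathcal H_\sigma=\mathcal H^-$ otherwise. Neither depends on $T$. By Proposition 1 and Lemma 9, rules for $\mathcal H^\pm\cup\mathcal S_T^\pm$ are computable from $T$. Hardness follows from Lemma 7 and Propositions 12 and 13. ∎

**Corollary 14.** *For none of the four semantics is there a computable function of two finite specifications that bounds the size of a smallest vocabulary on which their signatures differ, whenever they do differ.*

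*Proof.* Exhaustive search up to such a bound would decide the problem of Theorem 6. ∎

## 6 Discussion

Propagators allow one to decide whether a given set of interpretations is realizable. We have shown that they do not, in general, allow one to decide whether two formalisms realize the same sets, although syntactic inclusion is decidable. For uniform fragments of SETAFs, the two comparisons coincide and no search for realizations is needed.

The semantics also matters more than the known hierarchy suggests. Among finitely specified uniform extensions of AF with self-support, comparison is decidable under admissible semantics and undecidable under preferred and model semantics. By the correspondence between ADFs and Boolean networks (Heyninck, Knorr and Leite 2024), these results also apply to trap spaces, minimal trap spaces and fixed points, respectively.

In related work, Larrauri (2025) interprets grids in minor-closed classes of functions to prove undecidability of meta-problems for promise constraint satisfaction. Those problems concern minion homomorphisms and identities, over templates whose codomain grows with the instance. Here all functions are Boolean, and the comparison concerns the semantics of networks built from them.

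Two questions remain open. Our reduction for admissible and complete semantics uses non-uniform formalisms that do not contain AF, and we do not know whether these two semantics are decidable for all finitely specified uniform formalisms. We also do not know whether, under preferred and model semantics, Theorem 3 extends to all finitely specified uniform fragments of bipolar ADFs.
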